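# A Forward O(N log N) Algorithm for Dynamic Lot Sizing with Piecewise Quadratic Revenues and Concave Piecewise Quadratic Inventory Costs

Claude

*Autonomous unpublished manuscript*

Federgruen and Tzur (1991) solve the $n$-period dynamic lot size model by a forward algorithm in $O(n\log n)$ time and $O(n)$ space. Their demands are given, their order costs are fixed-plus-linear and their holding costs are linear. We extend these bounds to a much larger uncapacitated model. Each period's sales are a decision, with an arbitrary piecewise quadratic revenue on a bounded range. Holding and backlogging costs are concave and piecewise quadratic, and order costs are concave and piecewise linear. If the data have $N$ pieces in all, a forward algorithm solves this model with $O(N\log N)$ exact arithmetic operations, square roots included, and $O(N)$ space.

With the classical cost structure we obtain $O(n\log n)$ time for (a) lost sales and (b) period-by-period pricing under linear demand curves. The standard algorithms for both are quadratic.

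We also show that the bound is optimal for algebraic computation trees, even for lost sales with stationary setup, order and holding costs.

(DYNAMIC LOT SIZING; PRICING; CONCAVE COSTS; COMPLEXITY)

In the dynamic lot size model of Wagner and Whitin (1958), a single item is ordered in unlimited quantities to meet known demands in $n$ periods. Each order incurs a setup cost and a cost per unit, and stock incurs a linear holding cost. All parameters may vary over time. Federgruen and Tzur (1991), Wagelmans et al. (1992) and Aggarwal and Park (1993) reduced the solution time from $O(n^2)$ to $O(n\log n)$. The first of these methods is a *forward* algorithm: it finds the optimal cost of the first $t$ periods without using later data.

Two assumptions of this model are often dropped:

(I) *Demands are given.* A firm may turn customers away, or steer demand through its price.

(II) *Inventory costs are linear.* Storage and backlogging may have fixed charges and economies of scale.

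The $O(n\log n)$ bound was soon extended to linear backlogging costs and to start-up costs (Federgruen and Tzur 1993, van Hoesel et al. 1994), and recently to an all-units discount (Papadopoulos 2026). Without (I) or (II), however, the best published bounds we know for unrestricted parameters are quadratic. See Thomas (1970) and Geunes et al. (2006) for pricing and order selection, Aksen et al. (2003) and Absi et al. (2011) for lost sales, and Aggarwal and Park (1993) and Hwang and van den Heuvel (2012) for general concave costs. Brahimi et al. (2017) survey the field.

We drop both assumptions at once, for piecewise quadratic revenues, concave piecewise quadratic inventory costs and concave piecewise linear order costs. Our forward algorithm takes $O(N\log N)$ time and $O(N)$ space, where $N$ counts the pieces in the data. The classical model has $N=O(n)$, so Theorem 2 of Federgruen and Tzur (1991) is a special case. The gain is in the range of models solved; the running time for the classical model is unchanged.

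Federgruen and Tzur keep a minimal list of candidate last order periods. Their list is easy to update because candidates leave it only at the front or next to a new entry. Under pricing, every candidate sells a different quantity, all the break-even points move, and candidates may drop out anywhere. Quadratic holding costs also turn the lines in the list into parabolas.

Our key observation is that one number per list element, its *threshold*, tells when it must leave. A quadratic cost or revenue changes all the thresholds in its range by one increasing fractional linear map. The next element to leave can therefore be found without inspecting the others.

§1 states the model and a recursion for it. §2 characterizes the lists and derives the algorithm. §3 treats lost sales and pricing, and §4 proves lower bounds. §5 discusses related methods. The proof of the main theorem is in the Appendix.

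## 1. Notation and Preliminaries

In period $t$ we order $x_t\ge0$ units and accept $d_t\ge0$ units of demand. Net inventory is $I_t=I_{t-1}+x_t-d_t$, with $I_0=0$, and must be zero at the end of the horizon. The data of period $t$ are as follows.

- $P_t$ is a nonempty finite set of pairs $(K,c)$ with $K\ge0$. An order of size $x>0$ costs $\min_{(K,c)\in P_t}(K+cx)$. Not ordering is free.
- $h_t(I)$ is the cost of ending the period with stock $I>0$, and $b_t(B)$ the cost of ending it with backlog $B>0$. Zero net inventory is free. Backlogging may be forbidden in any set of periods.
- $r_t(d)$ is the cost of accepting demand $d$, such as a lost sales penalty or minus the revenue. It is given by a nonempty finite sequence of closed bounded intervals in $[0,\infty)$, each ending no later than the next begins, with a polynomial of degree at most two on each. Single points are allowed. At a shared endpoint the smaller value applies, and $r_t=+\infty$ outside the intervals. No convexity is assumed.

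Let $\mathcal C$ be the class of concave functions on $\mathbb R$ that consist of finitely many polynomial pieces of degree at most two, the unbounded pieces being affine. We assume that $h_t,b_t\in\mathcal C$ and that the fixed charges $h_t(0),b_t(0)$ are nonnegative. Every nonnegative, nondecreasing, concave, piecewise quadratic cost on $(0,\infty)$ qualifies, once extended to the left along its tangent at zero.

Let $m_t$ be the number of pairs and pieces in the data of period $t$. Put $N_t=m_1+\dots+m_t$ and $N=N_n$. Arithmetic operations, comparisons and square roots take unit time, and a real number takes unit space. We make no claim about bit complexity.

The first lemma is classical, and we include its short proof.

**LEMMA 1** (Zangwill 1969). *Every feasible plan can be replaced by one with the same accepted demands and no greater cost in which, for each $t$, at most one of the statements $I_{t-1}>0$, $x_t>0$, $I_t<0$ holds.*

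PROOF. Fix the demands. Require $I_t\ge0$ where the given plan has $I_t\ge 0$, and $I_t\le0$ elsewhere. These plans form a polytope of flows in an acyclic network with one source. The cost is concave on the polytope, so some vertex is no more expensive than the given plan. At a vertex, the arcs with positive flow contain no undirected cycle. Two positive arcs entering one period could both be traced back to the source, and would give such a cycle. □

Let $f$ and $\varphi$ be finite concave functions on $\mathbb R$, where $f$ has bounded slopes. Define

$$T_\varphi f(x)=\inf\{a+cx+\varphi(c):\ a+cy\ge f(y)\text{ for all }y\}.\tag{1}$$

Thus $T_\varphi$ charges $\varphi(c)$ to every line of slope $c$ above $f$. The result is finite and concave, and its slopes lie in the closed slope range of $f$. Only the values of $\varphi$ on that range matter.

**LEMMA 2.** *Suppose $f(y)=\inf_{(a,c)\in\mathcal S}(a+cy)$ and $\varphi(c)=\inf_{(r,d)\in\mathcal R}(r+cd)$.*

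(a) $T_\varphi f(x)=\inf_{\mathcal S}\{a+cx+\varphi(c)\}=\inf_{\mathcal R}\{r+f(x+d)\}$. *In particular, $T_\varphi$ distributes over finite minima.*

(b) *Let $c$ be the right derivative of $T_\varphi f$ at $x$. Every $(r,d)\in\mathcal R$ with $r+cd=\varphi(c)$ attains the last infimum in* (a).

PROOF. (a) Both infima equal the infimum of $a+r+c(x+d)$ over $\mathcal S\times\mathcal R$. The second does not depend on $\mathcal S$, so we may take $\mathcal S$ to be the set of lines in (1).

(b) The function $a(c)=\sup_y\{f(y)-cy\}$ is lower semicontinuous and has a bounded domain, so (1) is attained. A slope attaining it at $x'>x$ is a supergradient of $T_\varphi f$ at $x'$, and hence tends to $c$ as $x'\downarrow x$. By semicontinuity, $c$ attains (1) at $x$. Therefore $r+f(x+d)\le r+a(c)+c(x+d)=T_\varphi f(x)$. □

Let $\varphi_t(c)=\min_d\{r_t(d)+cd\}$. This is the net cost of period $t$'s sales when goods cost $c$ per unit. Set $F(0)=0$, $V_0\equiv+\infty$, $W_0\equiv0$, and define

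$$A_t(y)=\min\Big\{V_{t-1}(y),\ \min_{(K,c)\in P_t}\big[K+W_{t-1}(c)+cy\big]\Big\},\tag{2}$$

$$U_t=T_{\varphi_t}A_t,\qquad V_t=U_t+h_t,\tag{3}$$

$$F(t)=\min\{U_t(0),\ F(t-1)+r_t(0)\},\tag{4}$$

$$Z_t=T_{b_t}(W_{t-1}+\varphi_t),\qquad W_t=\min\{F(t),Z_t\}.\tag{5}$$

If backlogging is forbidden in period $t$, take $Z_t\equiv+\infty$. By Lemma 2,

$$U_t(I)=\min_d\{r_t(d)+A_t(I+d)\}.\tag{6}$$

One may think of $V_t(I)$ as the cost of ending period $t$ with stock $I$. Likewise, $W_t(c)$ is the cost of ending it without stock, when any backlog is later filled at $c$ per unit.

**LEMMA 3.** *$F(t)$ is the minimum cost for a horizon of $t$ periods.*

PROOF. We first show by induction on $t$ that the following $t$-period plans exist:

(i) a plan with $I_t=0$ and cost at most $F(t)$;

(ii) for $t\ge1$ and each $I\ge0$, a plan with $I_t=I$ and cost at most $V_t(I)$;

(iii) for each $c$, a plan with some backlog $B=-I_t\ge0$ and cost at most $W_t(c)-cB$.

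The empty plan serves for $t=0$. Given $I\ge0$, choose $d$ attaining (6) and put $y=I+d$. If $A_t(y)=V_{t-1}(y)$, extend the earlier plan (ii) without ordering. Otherwise some pair $(K,c)$ attains (2). Take the earlier plan (iii) for $c$, with backlog $B$, and order $y+B$. In either case, accepting demand $d$ leaves $I_t=I$. The cost is at most $U_t(I)$ before the inventory charge of period $t$. This proves (ii). It also proves (i), unless the second term attains (4), in which case we append an idle period to the earlier plan (i).

For (iii), use (i) if $W_t(c)=F(t)$. Otherwise Lemma 2 gives a line $a+\beta B$ above $b_t$ with

$$W_t(c)=a+W_{t-1}(c+\beta)+\varphi_t(c+\beta).$$

Take the earlier plan (iii) for $c+\beta$, accept a demand attaining $\varphi_t(c+\beta)$, and do not order. The resulting backlog $B$ costs at most $a+\beta B$, which proves (iii).

Conversely, take a plan as in Lemma 1, and let $C_i$ be its cost in periods $1,\dots,i$. We claim that

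- $V_i(I_i)\le C_i$ if $I_i>0$;
- $F(i)\le C_i$ if $I_i=0$;
- $W_i(c)\le C_i-cI_i$ for all $c$ if $I_i\le0$.

When $I_i=0$ the third claim follows from the second. The induction step has four cases.

If $I_{i-1}>0$, then $x_i=0$, $I_i\ge0$ and $A_i(I_i+d_i)\le C_{i-1}$. If $x_i>0$, bought under the pair $(K,c)$, then $I_{i-1}\le0\le I_i$ and $A_i(I_i+d_i)\le C_{i-1}+K+cx_i$. In these two cases (3), (4) and (6) give the claim.

If $I_i<0$, then $x_i=0$ and $I_{i-1}\le0$. The line $c\mapsto C_{i-1}+r_i(d_i)-cI_i$ lies above $W_{i-1}+\varphi_i$, so (1) gives $Z_i(c)\le C_i-cI_i$.

In the remaining case $I_{i-1}=x_i=d_i=I_i=0$, and the second term of (4) applies. □

## 2. The General Algorithm

We represent $f\in\mathcal C$ by its *list* $q_1,\dots,q_m$ of polynomials, from left to right, where

$$q_k(y)=\alpha_k+\beta_ky-\tfrac12\gamma_ky^2,\qquad\gamma_k\ge0,\qquad \gamma_1=\gamma_m=0.$$

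We call $\gamma_k$ the curvature of piece $k$. The list is minimal: adjacent polynomials differ, and piece $k$ occupies an interval $[g_{k-1},g_k]$ of length $\ell_k>0$, where $g_0=-\infty$ and $g_m=\infty$.

The list determines the breakpoints, since $g_k$ is the only root of $q_k-q_{k+1}$ at which this difference has a nonnegative derivative. In the classical model with positive demands, the pieces of $V_t$ on $[0,\infty)$ correspond, up to ties, to the Minimal Optimal Predecessors list of Federgruen and Tzur.

The difficult step in (2)–(5) is $T_\varphi$. If $\varphi(c)=\alpha+\delta c-\frac12sc^2$ on the slope range of $f$, Lemma 2 gives

$$T_\varphi f(x)=\alpha+H_sf(x+\delta),\qquad H_sf(x)=\min_y\Big\{f(y)+\frac{(y-x)^2}{2s}\Big\},\tag{7}$$

where $H_0f=f$. For a single polynomial $q$ with coefficients $\alpha,\beta,\gamma$ and $s\gamma<1$, the minimum defining $H_s$ equals

$$q^s(x)=\alpha+\frac{\beta x-\frac12\gamma x^2-\frac12s\beta^2}{1-s\gamma}.\tag{8}$$

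We must determine which pieces of $f$ survive in $H_sf$.

For adjacent pieces $k$ and $i=k\pm1$, let $j_{ki}=j_{ik}\ge0$ be the drop in the slope of $f$ at their common breakpoint. For $\kappa>\max(\gamma_k,\gamma_i)$, define the *erosion* of $k$ by $i$ as

$$e_{ki}(\kappa)=\frac{j_{ki}}{\kappa-\gamma_k+\sqrt{(\kappa-\gamma_k)(\kappa-\gamma_i)}}.\tag{9}$$

Call piece $k$ *$\kappa$-safe* if $\kappa$ exceeds the curvatures of $k$ and its neighbors, and

$$\sum_{i\text{ adjacent to }k}e_{ki}(\kappa)<\ell_k.\tag{10}$$

The erosions are continuous and nonincreasing in $\kappa$, and tend to zero. The safe values thus form an open interval $(\theta_k,\infty)$ with $\theta_k\ge\gamma_k$. We call $\theta_k$ the *threshold* of piece $k$. It depends only on $q_{k-1},q_k,q_{k+1}$.

**THEOREM 1** (Main theorem: characterization of the surviving list). *Let $f\in\mathcal C$ have list $q_1,\dots,q_m$. Let $s>0$ and $\theta^*=\max_k\theta_k$. Then $H_sf\in\mathcal C$, and it has $m$ pieces if and only if $s\theta^*<1$. More precisely:*

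(a) *If $s\theta^*<1$, then $H_sf$ has list $q_1^s,\dots,q_m^s$ and thresholds $\theta_k/(1-s\theta_k)$.*

(b) *If $s\theta^*\ge1$, choose $k$ with $\theta_k=\theta^*$. If a neighbor of $k$ has curvature $\theta^*$, replace $k$ by that neighbor. Then $1<k<m$, and deleting $q_k$ leaves the list of a function $\hat f\in\mathcal C$ with $H_s\hat f=H_sf$.*

(c) *Translating $f$ leaves its thresholds unchanged. Adding a quadratic polynomial of curvature $\gamma\ge0$ increases each of them by $\gamma$.*

PROOF. The proof is given in the Appendix.

**LEMMA 4.** *The threshold $\theta_k$ can be computed from $q_{k-1},q_k,q_{k+1}$ in constant time.*

PROOF. Let $\bar\gamma$ be the largest curvature of $k$ and its neighbors. If equality holds in (10) for some $\kappa>\bar\gamma$, that value is unique and equals $\theta_k$. Otherwise $\theta_k=\bar\gamma$. Equality is impossible if $\ell_k=\infty$ or if both slope drops vanish.

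When $j_{ki}>0$, isolating the root in (9) and squaring gives

$$\frac1{\kappa-\gamma_k}=\frac{2e_{ki}}{j_{ki}}+\frac{(\gamma_k-\gamma_i)e_{ki}^2}{j_{ki}^2}.\tag{11}$$

If just one drop is positive, its erosion must be $\ell_k$, and (11) gives the only candidate for $\kappa$.

If both are positive, write the erosions as $e$ and $\ell_k-e$ and equate the two instances of (11). This is an equation of degree at most two in $e$. Should it hold identically, both sides vanish at $0$ and at $\ell_k$. Comparing coefficients then shows that the two drops are equal and the two neighbors have equal curvatures, so $e=\ell_k/2$ by (9). In all cases there are at most two candidates, which we test by substitution. □

### Storing the Lists

A list is kept in a balanced binary tree that supports cutting and concatenation in logarithmic time (Tarjan 1983, Chapter 4). Record $k$ holds $q_k$, $q_{k+1}$ (if present) and $\theta_k$. Each node also holds the size of its subtree and the largest threshold in it.

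A record determines $g_k$ and the two slopes there. One descent therefore suffices to evaluate $f$ or its one-sided derivatives, to find a point with a given supergradient, or to find a largest threshold.

We apply three kinds of maps to all records of a list at once: adding a polynomial, translating the argument, and $q\mapsto q^s$. Represent a polynomial by any nonzero multiple of the vector $(1,\alpha,\beta,\gamma,\Delta)$, where $\Delta=\beta^2+2\alpha\gamma$. The three maps send this vector to

$$\begin{aligned}
q+q_0:&\quad(1,\ \alpha+\alpha_0,\ \beta+\beta_0,\ \gamma+\gamma_0,\ \Delta+2\beta_0\beta+2\gamma_0\alpha+2\alpha_0\gamma+\Delta_0),\\
q(\cdot+\delta):&\quad(1,\ \alpha+\delta\beta-\tfrac12\delta^2\gamma,\ \beta-\delta\gamma,\ \gamma,\ \Delta),\\
q^s:&\quad(1-s\gamma,\ \alpha-\tfrac12s\Delta,\ \beta,\ \gamma,\ \Delta).
\end{aligned}$$

Each is an invertible linear map, so any composition of them is a $5\times5$ matrix. The first and fourth coordinates transform among themselves, which gives a fractional linear map on curvatures. By Theorem 1(a) and (c), the same map acts on thresholds. We use $q\mapsto q^s$ only when $s\theta^*<1$. Every map is therefore increasing on the thresholds to which it is applied, and carries subtree maxima to subtree maxima.

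We may thus leave a map pending at the root. Whenever a node is visited or rotated, its pending map is passed to its children in constant time. The following *elementary operations* then take logarithmic time:

- a search;
- a cut or a concatenation;
- creating, deleting or rewriting one record;
- applying a map to a list.

After a change at one position we *repair* the list. We drop any piece there that has shrunk to a point, fuse equal neighbors, and recompute the nearby records by Lemma 4. Each record depends on only three consecutive polynomials, so a repair takes $O(1)$ elementary operations. Repairs are implicit below, and an empty list stands for $+\infty$.

We need five procedures.

(i) ADD$(f,h)$ returns $f+h$ for $h\in\mathcal C$. Locate the breakpoints of $h$ in the list of $f$. Cut there, duplicating any piece that is divided. Add the proper polynomial of $h$ to each part, and concatenate. Theorem 1(c) accounts for all records except those near the cuts.

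(ii) SPLIT$(f,c)$ writes $f=\min(f^+,f^-)$, where $f^+$ has slopes at least $c$ and $f^-$ has slopes at most $c$. If $c$ is not interior to the slope range of $f$, one part is $f$ and the other is empty. Otherwise find a point $y$ where a line of slope $c$ supports $f$. Let $f^+$ follow $f$ to the left of $y$ and the line to the right. Let $f^-$ do the opposite. At most three records are created.

(iii) MERGE$(f^+,f^-)$ returns $\min(f^+,f^-)$, provided no slope of $f^+$ is below a slope of $f^-$. The difference $f^+-f^-$ is then nondecreasing. The end pieces show whether one function is everywhere at least the other. If so, we delete the larger one, record by record.

Otherwise let $x^*$ be the smallest zero of the difference. Scan the breakpoints of $f^+$ from the right while the difference is nonnegative. Scan those of $f^-$ from the left while it is negative. The scans stop at the two pieces in force just to the left of $x^*$, and $x^*$ is found by solving an equation of degree at most two. Delete the pieces passed over and concatenate the rest. Apart from $O(1)$ operations, all the work is charged to deleted records.

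(iv) LINE$(f,a,c)$ returns $\min\{f(y),a+cy\}$. Apply SPLIT$(f,c)$, merge $f^+$ with the line, and merge the result with $f^-$.

(v) TRANSFORM$(f,\varphi)$ returns $T_\varphi f$ for $\varphi\in\mathcal C$. Apply SPLIT at the breakpoints of $\varphi$. On the slope range of each part, $\varphi$ is a single polynomial, so (7) applies. While $s\theta^*\ge1$ for that part, delete a record as in Theorem 1(b). Then apply $q\mapsto q^s$, translate and add the constant. The slope ranges of the parts remain ordered, so they can be merged one after another. By Lemma 2(a), the result is $T_\varphi f$.

All five procedures return functions in $\mathcal C$.

MERGE also computes $\varphi_t$. A single piece of $r_t$ on $[u,v]$ contributes a function in $\mathcal C$ with slopes in $[u,v]$. If its polynomial is strictly convex, this function has at most three pieces, for a minimizer at $v$, in the interior, or at $u$. Otherwise it is the minimum of the two lines given by the endpoints. The intervals are ordered, so these functions can be merged in turn. Thus $\varphi_t\in\mathcal C$, and it has at most $3m_t$ pieces.

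### Algorithm

```
Step 0:  F(0) := 0;  V := empty list;  W := 0.

Step 1:  for t := 1 to n do
           read the data of period t and compute φ_t;
           for each (K,c) in P_t do V := LINE(V, K + W(c), c);
           V := TRANSFORM(V, φ_t);
           F(t) := min{V(0), F(t−1) + r_t(0)};  report F(t);
           V := ADD(V, h_t);
           if backlogging is allowed in period t
             then W := LINE(TRANSFORM(ADD(W, φ_t), b_t), F(t), 0)
             else delete the records of W and set W := F(t).
```

### Complexity of the Algorithm

Iteration $t$ creates $O(m_t)$ records. It performs $O(m_t)$ elementary operations, plus $O(1)$ for each record that it deletes. No record is deleted twice. The first $t$ iterations therefore perform $O(N_t)$ elementary operations, on trees of size $O(N_t)$.

**THEOREM 2.** *For the model of §1, the Algorithm reports the optimal cost $F(t)$ before reading period $t+1$, having used $O(N_t\log N_t)$ time and $O(N_t)$ space. An optimal plan for all $n$ periods, including the accepted demands, can be found in $O(N\log N)$ time and $O(N)$ space.*

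PROOF. Step 1 evaluates (2)–(5). The first assertion follows from Lemma 3 and the count above.

To recover a plan, keep a log of the elementary operations that change a list. Each can be recorded in constant space and undone in $O(\log N)$ time. For a map we apply its inverse, and for a deleted or rewritten record we save the old contents. The log has length $O(N)$. Undoing it reproduces all the intermediate functions in reverse order.

Now follow the construction in the proof of Lemma 3, starting with plan (i) for $t=n$. It reduces one request for a $t$-period plan to one request for a $(t-1)$-period plan. By Lemma 2(b), the required minimizer is found from a right derivative of $Z_t$ or $U_t$ and a scan of the data of period $t$. The term attaining (2) is found by $O(m_t)$ evaluations of $V_{t-1}$ and $W_{t-1}$. These functions reappear in the order in which they are needed.

This determines every $d_t$, the order periods, and the level $y$ to which each order raises net inventory. A forward pass gives the order sizes. □

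## 3. Lost Sales and Pricing

**COROLLARY 1.** *Suppose order costs are fixed-plus-linear, and the functions $h_t,b_t$ of §1 have a bounded number of pieces. Backlogging may be allowed or forbidden.*

(a) *The model with lost sales at period-dependent unit penalties is solved in $O(n\log n)$ time.*

(b) *The model with a separate price and a decreasing linear demand curve in each period is solved in $O(n\log n)$ time.*

(c) *The model with $J$ customer orders, each to be accepted in full or rejected, is solved in $O((n+J)\log(n+J))$ time.*

PROOF. (a) With nominal demand $D_t$ and penalty $p_t$, take $r_t(d)=p_t(D_t-d)$ on $[0,D_t]$.

(b) If price $p$ yields demand $u_t-v_tp$, with $v_t>0$, take $r_t(d)=-d(u_t-d)/v_t$ on $[0,u_t]$.

(c) Sort each period's orders, which have positive sizes, by decreasing revenue per unit. For any $c$, some prefix of this sequence attains $\varphi_t(c)$. Recursion (2)–(5) uses $r_t$ only through $\varphi_t$ and $r_t(0)=0$. By Lemma 3, we may therefore restrict the choice to prefixes, and then $N=O(n+J)$. □

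If the holding costs are piecewise linear, so is $V_t$, even under quadratic revenues. The threshold of an interior piece then takes the simple form

$$\theta_k=\frac{\beta_{k-1}-\beta_{k+1}}{2(g_k-g_{k-1})}.$$

EXAMPLE. Let $f(y)=\min\{2y,\ y+1,\ 3\}$. The middle piece occupies $[1,2]$ and has threshold $1$. By (8), $H_sf(x)=\min\{2x-2s,\ x+1-s/2,\ 3\}$. For $s<1$ the middle piece occupies $[1+3s/2,\ 2+s/2]$ and has threshold $1/(1-s)$. It leaves the list at $s=1$, although nothing has been inserted near it.

## 4. Lower Bounds

Federgruen and Tzur (1991) obtain linear time when setup costs are nondecreasing, and when there are no speculative motives. Stationary costs satisfy both conditions. We show that neither result extends to lost sales.

We use the following theorem of Ben-Or (1983). An algebraic computation tree, with operations $+,-,\times,\div,\sqrt{\ }$ and sign tests, that decides membership in a subset of $\mathbb R^m$ with $M$ connected components has depth at least $a\log M-bm$, for absolute constants $a,b>0$. For each input size, our Algorithm unfolds into such a tree.

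**THEOREM 3.** *Every algebraic computation tree that computes the optimal cost of the $n$-period lost sales model has depth $\Omega(n\log n)$. This holds without backlogging, with a stationary setup cost, zero unit order costs and $h_t(I)=I$. The time bound of Theorem 2 is thus optimal, as a function of $N$, in this model of computation.*

PROOF. Let $n=2m$; for odd $n$, append a period without demand. Let the setup cost be $K=2m^2$. Put $S_l=K/l-(l-1)/2$ for $l\le m$, and $S_{m+1}=0$. This sequence is decreasing. Given $z\in[1,m]^m$, choose the demands and penalties

$$D_i=S_i-S_{i+1},\quad p_i=i,\qquad D_{m+i}=1,\quad p_{m+i}=m+i-z_i\qquad(i=1,\dots,m).$$

Compared with losing all sales, and apart from its setup cost, an order in period $l$ saves at most

$$G(l)=\sum_{t\ge l}D_t\,(p_t-t+l)^+.$$

It can save exactly this amount if it is the only order. Hence $F(n)=\sum_tp_tD_t$ if and only if $G(l)\le K$ for all $l$.

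For $l>m$ we have $G(l)\le m(2m-1)<K$. For $l\le m$ we have $G(l)=lS_l+\sum_i(l-z_i)^+$. The optimal cost therefore reveals whether

$$\sum_i(l-z_i)^+\le l(l-1)/2\qquad(l=1,\dots,m).\tag{12}$$

With $O(m)$ further operations, we check that $z\in[1,m]^m$, that $\sum z_i=\sum i$ and that $\sum z_i^2=\sum i^2$. Every permutation of $(1,\dots,m)$ passes all these tests.

Conversely, let $z$ pass them, and renumber it so that $z_1\le\dots\le z_m$. Put $E_l=\sum_{i\le l}(z_i-i)$. Then $E_l\ge0$ by (12), and $E_m=0$. Summation by parts gives

$$0=\sum_i(z_i-i)(z_i+i)=-\sum_{l<m}E_l\,(z_{l+1}-z_l+1).$$

So all $E_l$ vanish and $z_i=i$. The accepted set consists of $m!$ isolated points, and Ben-Or's theorem applies. □

Some restriction on the form of the revenues is also necessary. Suppose $r_t$ is accessible only through queries of two kinds. The first returns $r_t(d)$ and $r_t'(d)$ for a chosen $d$. The second returns $\varphi_t(c)$ and a minimizer for a chosen $c$.

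**PROPOSITION 1.** *A deterministic algorithm that computes the optimal cost from such queries needs $\lfloor n/2\rfloor^2$ of them in the worst case, even for smooth concave revenues, zero holding costs and no backlogging.*

PROOF. Again let $n=2m$, and put $M=m+1$. Period $l\le m$ has no demand, unit order cost $l$ and setup cost $m(M-l)^2/2-1/4$. Each later period has a prohibitive setup cost and $r_t(d)=d^2/2-Md$ on $[0,M]$. At most one order is useful. Since $\varphi_t(l)=-(M-l)^2/2$, an order in any period $l\le m$ gives the optimal cost $-1/4$.

Assign a query about period $t>m$ to the pair $(t,l)$ if $|d-(M-l)|<1/2$ or $|c-l|<1/2$, according to its kind. Each query is assigned to at most one pair. With fewer than $m^2$ queries, some pair $(t,l)$ receives none.

Lower $r_t$ by a smooth bump that is positive at $M-l$, is supported within distance $1/2$ of it, and is small enough to preserve strict convexity. No answer changes, but the optimal cost falls below $-1/4$. □

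## 5. Related Work

The forward scheme, the minimal list in a balanced tree, and the charging of work to deleted candidates come from Federgruen and Tzur (1991). The view of such lists as envelopes is developed by Wagelmans et al. (1992) and van Hoesel et al. (1994). Optimizing each period's sales against the marginal cost of supply, which is the role of $\varphi_t$, goes back to Thomas (1970).

Several earlier methods operate on whole piecewise linear value functions. See Chen et al. (1994) for lot sizing, Tseng and Luo (1996) for nested sums and infimal convolutions of convex functions, and Shah and Farach-Colton (2002) for location problems on trees. Pending updates in search trees are standard in this setting. Shen Xin (2026) maintains an envelope of lines with fixed integer slopes under piecewise affine changes of the intercepts, in $O(\log^2n)$ worst-case time per breakpoint. Those changes need not be concave. Concavity is what makes our deletions permanent.

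The operator $H_s$ is the Moreau envelope, or Hopf–Lax operator. Gardiner and Lucet (2010) convexify a piecewise quadratic function by common tangents in linear time. Doing so afresh in every period would take quadratic time overall. Deleting pieces in order of their thresholds resembles Preparata's (1977) construction of the medial axis of a convex polygon. Our five coordinates are the analogue for parabolas of Lie's coordinates for circles.

What we believe to be new is the transformation law for thresholds in Theorem 1, together with its use for both stock and backlog in (2)–(5). The method does not cover capacities or quadratic order costs, and we have not tested it numerically.

## Appendix. Proof of Theorem 1

Part (c) is immediate: (9) and (10) involve only lengths, slope drops and the differences $\kappa-\gamma_i$.

For a given $\kappa$, write $\lambda_i=\kappa-\gamma_i$ and $Q_i(y)=q_i(y)+\kappa y^2/2$, so that $Q_i''=\lambda_i$. Let $i=k+1$ and suppose $\lambda_k,\lambda_i>0$. From (9),

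$$\lambda_ke_{ki}+\lambda_ie_{ik}=j_{ki},\qquad\lambda_ke_{ki}^2=\lambda_ie_{ik}^2,\qquad e_{ki}+e_{ik}=\frac{j_{ki}}{\sqrt{\lambda_k\lambda_i}}.\tag{13}$$

Consider the tangent to $Q_k$ at $g_k-e_{ki}$ and the tangent to $Q_i$ at $g_k+e_{ik}$. By the first identity they have the same slope, and by the second they have the same height at $g_k$. They are thus one line, which we call the *bridge* at $g_k$. It lies below both parabolas.

**(a) The list.** Take $\kappa=1/s$, and put $w_i=1-s\gamma_i>0$. Every piece is $\kappa$-safe. Trimming the erosions from the ends of piece $k$ thus leaves a closed interval $J_k$ of positive length.

Let $\Phi(y)=f(y)+y^2/(2s)$. Let $\bar\Phi$ equal $\Phi$ on the intervals $J_k$ and follow the bridges between them. Then $\bar\Phi\le\Phi$. The derivative of $\bar\Phi$ is continuous and nondecreasing, is constant on each bridge, and takes every real value.

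For each $x$ we can therefore choose $k$ and $y\in J_k$ with $Q_k'(y)=x/s$. This $y$ minimizes $\bar\Phi(y)-xy/s$. Since $\bar\Phi(y)=\Phi(y)$, it also minimizes $\Phi(y)-xy/s$, and so attains (7). It is also the minimizer for $q_k$ alone. Hence $H_sf(x)=q_k^s(x)$.

The map $y\mapsto x=sQ_k'(y)$ is affine with slope $w_k$, and the images of the intervals $J_k$ tile the line in order. As $q\mapsto q^s$ is injective and takes lines to lines, $H_sf\in\mathcal C$ has list $q_1^s,\dots,q_m^s$.

Let a tilde mark the quantities of $H_sf$. Its slope at $x$ is $(x-y)/s$, and at a breakpoint $y$ jumps across a bridge. Using the last identity of (13), we obtain

$$\tilde\gamma_k=\frac{\gamma_k}{w_k},\qquad\tilde j_{ki}=\frac{j_{ki}}{\sqrt{w_kw_i}},\qquad\tilde\ell_k=w_k\Big(\ell_k-\sum_ie_{ki}(1/s)\Big).\tag{14}$$

**(a) The thresholds.** Now let $0<\kappa<1/s$, and put $\omega=1-s\kappa$ and $\tilde\kappa=\kappa/\omega$. The map $\kappa\mapsto\tilde\kappa$ is increasing and onto $(0,\infty)$. It suffices to show that piece $k$ of $H_sf$ is $\tilde\kappa$-safe exactly when piece $k$ of $f$ is $\kappa$-safe.

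We have $\tilde\kappa-\tilde\gamma_i=\lambda_i/(\omega w_i)$, so the conditions on curvatures agree. Assume that they hold. For a neighbor $i$ of $k$, put $\rho=\sqrt{\lambda_i/\lambda_k}$, $\sigma=\sqrt{w_i/w_k}$ and $z=s\lambda_k$. By (9) and (14),

$$e_{ki}(\kappa)=\frac{j_{ki}}{\lambda_k}\cdot\frac1{1+\rho},\qquad e_{ki}(1/s)=\frac{j_{ki}}{\lambda_k}\cdot\frac z{w_k(1+\sigma)},\qquad\tilde e_{ki}(\tilde\kappa)=\frac{j_{ki}}{\lambda_k}\cdot\frac\omega{\sigma+\rho}.$$

Since $w_k-z=\omega$ and $w_k\sigma^2-z\rho^2=w_i-s\lambda_i=\omega$, expanding the product gives

$$(\sigma+\rho)\,[\,w_k(1+\sigma)-z(1+\rho)\,]=\omega(1+\sigma)(1+\rho).$$

Therefore $\tilde e_{ki}(\tilde\kappa)=w_k[e_{ki}(\kappa)-e_{ki}(1/s)]$. Together with (14), this yields

$$\tilde\ell_k-\sum_i\tilde e_{ki}(\tilde\kappa)=w_k\Big(\ell_k-\sum_ie_{ki}(\kappa)\Big),$$

both sides being infinite for an end piece. The two instances of (10) are thus equivalent.

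**(b)** Take $\kappa=\theta^*\ge1/s$. All curvatures are at most $\theta^*$, and all pieces are safe for every larger value. We first find a polynomial $\pi$ of curvature $\theta^*$, and points $L\in[g_{k-2},g_{k-1}]$ and $R\in[g_k,g_{k+1}]$, such that $\lambda_{k-1},\lambda_{k+1}>0$ and

$$q_k\ge\pi,\qquad q_{k-1}(y)-\pi(y)=\tfrac12\lambda_{k-1}(y-L)^2,\qquad q_{k+1}(y)-\pi(y)=\tfrac12\lambda_{k+1}(y-R)^2.\tag{15}$$

By the choice of $k$, there are two cases.

*Case I: $\gamma_k=\theta^*$.* The end pieces have curvature zero, so $1<k<m$ and $\ell_k$ is finite. A positive slope drop at either end of piece $k$ would make its erosion unbounded as $\kappa\downarrow\theta^*$, contradicting safety. Both neighbors are therefore tangent to $q_k$ at the common breakpoints. They differ from $q_k$, so their curvatures are strictly smaller. Take $\pi=q_k$, $L=g_{k-1}$ and $R=g_k$.

*Case II: piece $k$ and its neighbors have curvatures below $\theta^*$.* Piece $k$ is not $\theta^*$-safe, so it is bounded. By continuity, equality holds in (10) at $\theta^*$. The bridges at $g_{k-1}$ and $g_k$ then touch $Q_k$ at the same point, and so coincide. Let $\pi$ be this line minus $\theta^*y^2/2$, and put

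$$L=g_{k-1}-e_{k-1,k}(\theta^*),\qquad R=g_k+e_{k+1,k}(\theta^*).$$

For $\kappa>\theta^*$, safety gives $e_{k-1,k}(\kappa)<\ell_{k-1}$. Passing to the limit gives $L\ge g_{k-2}$. Similarly $R\le g_{k+1}$, and (15) holds.

In both cases $L<R$. By (15), $q_{k-1}$ and $q_{k+1}$ cross exactly once in $(L,R)$, and the slope drops at that crossing. Let $\hat f=\min(q_{k-1},q_{k+1})$ on $[L,R]$, and $\hat f=f$ elsewhere. The other junctions are unchanged. So $\hat f\in\mathcal C$, and its list is that of $f$ without $q_k$.

On $[L,R]$ both $f$ and $\hat f$ are at least $\pi$, with equality at $L$ and $R$. For any $x$, the function $y\mapsto\pi(y)+(y-x)^2/(2s)$ is concave, because $\theta^*\ge1/s$. Its minimum over $[L,R]$ is thus attained at an endpoint. Hence the minimum in (7), restricted to $[L,R]$, is the same for $f$ and $\hat f$. The two functions agree elsewhere, so $H_s\hat f=H_sf$.

Finally, apply (b) repeatedly until (a) applies. This shows that $H_sf\in\mathcal C$, and that it has fewer than $m$ pieces when $s\theta^*\ge1$. □
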